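# Generic identification of multiple precision matrices on a shared well-connected graph from one pooled covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint estimators of precision matrices with shared support start from one sample covariance matrix per population. We show that the sum of the covariance matrices can already determine the whole model. Let $\Omega_1,\dots,\Omega_L$ have generic entries on a common graph with $p$ vertices, and let $C=\sum_l\Omega_l^{-1}$. Under two combinatorial conditions on the graph and a bound on $L$, this is the unique sparsest way to write $C$ as a sum of inverses of positive definite matrices. Hence $C$ identifies $L$, the graph and every $\Omega_l$. For almost all regular graphs of fixed degree at least three, and for periodic lattices of fixed dimension at least two, $L$ may be a constant multiple of $p$. This order is optimal. We also give two polynomial-time spectral methods. The first recovers generic matrices exactly from $C$ on a known periodic square lattice, for $L\le(\sqrt p-5)/8$. The second applies to unknown bounded-degree graphs of large girth and minimum degree three. It assumes weak edge strengths that agree in sign and are separated across populations, and random variable scales. Its sample size is polynomial in $L$, $\log p$ and the inverse separation, with a bias that is exponentially small in the girth.

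**Keywords:** Precision matrix; Shared support; Pooled covariance; Identifiability; Secant variety; Spectral method.

## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. A sparse precision matrix can be estimated from few observations, for example by the graphical lasso (Friedman et al., 2008; Ravikumar et al., 2011). For several related populations, Guo et al. (2011) and Danaher et al. (2014) coupled the estimates through a joint penalty. Bhowal et al. (2026) studied populations that have exactly the same graph and differ only in edge strengths. They wrote $\Omega_l=\Theta\odot\Gamma_l$, with a shared factor $\Theta$ and population-specific factors $\Gamma_l$, and derived error bounds for a fixed number of populations.

All of these joint methods need data separated by population. In practice the labels may be missing, or only a pooled covariance matrix may be released. Each measurement may also be a superposition of all the populations, as when bulk gene expression adds the contributions of several cell types. The second moments then reveal only $C=\sum_l\Omega_l^{-1}$, whose inverse is typically dense. For a superposition of independent Gaussian fields, $C$ is all the information there is.

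Earlier work covers neighbouring problems. Zhang et al. (2021) pool the samples and recover the support when the pooled covariance is close to the inverse of one sparse matrix, but they do not separate the populations. Mixture methods (Anandkumar et al., 2012; Rhodes and Sullivant, 2012; Hao et al., 2018) use more than second moments and need each observation to come from a single population. Chandrasekaran et al. (2012) and Janzamin and Anandkumar (2014) decompose one covariance matrix, with a single Markov component and a low-rank or sparse correction. Sums of stationary autoregressions can be analysed through their rational spectra (Granger and Morris, 1976), which relies on translation invariance. We know of no earlier result that identifies even two sparse precision matrices with unconstrained edge strengths from the sum of their inverses.

We prove that shared support and heterogeneous strengths together identify the model. On a large class of bounded-degree graphs, one covariance matrix generically determines a number of populations proportional to $p$. A constant fraction of the entries of $C$ is thereby converted into identified parameters. Uniqueness holds against all competitors with no more parameters, even those with a different number of populations and a different graph for each.

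The proof compares tangent spaces, as is usual for secant varieties (see Chiantini and Ottaviani, 2012), and rescales the components in the spirit of Draisma (2008). Rescaling alone cannot suffice, because populations that differ only in scale are not identifiable. The additional ingredient is a rigidity property: a bounded number of incomplete rows of $\Omega^{-1}$ determines $\Omega$ to first order, up to the scales of the omitted variables and one global scale.

Section 2 sets out the model and three obstructions. Section 3 contains the identification theorems. Section 4 applies them to graph families and gives the two algorithms. The remaining proofs are in the Supplementary Material.

## 2 The pooled model

### 2.1 Problem setup

Let $G=(V,E)$ be a graph on $p$ vertices with maximum degree $d$. Let $\mathcal V_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$. Its dimension is $\nu=p+|E|$. For positive definite $\Omega_1,\dots,\Omega_L\in\mathcal V_G$, put $\Sigma_l=\Omega_l^{-1}$ and
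$$
C=\Phi(\Omega_1,\dots,\Omega_L)=\sum_{l=1}^L\Sigma_l .
$$
This is the covariance of a sum of $L$ independent fields.

**Remark 1.** A mixture of centred populations with weights $\pi_l$ has covariance $\sum_l(\Omega_l/\pi_l)^{-1}$. Our results then identify the matrices $\Omega_l/\pi_l$, and hence all partial correlations. With equal weights they identify the $\Omega_l$ themselves, and so the factors $\Theta$ and $\Gamma_l$ of Bhowal et al. (2026).

A property holds *generically* if it holds for all positive definite tuples in $\mathcal V_G^L$ outside the zero set of a nonzero polynomial. It then holds almost surely whenever the free entries have a joint density.

### 2.2 Obstructions to identification

**Proposition 2.1.** Let $L\ge2$. In each of the following cases, infinitely many positive definite tuples in $\mathcal V_G^L$ give the same $C$.

1. $L\nu>p(p+1)/2$ and the tuple is generic.
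2. The neighbours of some vertex form a clique.
3. $\Sigma_l=D_l\Sigma D_l$ for one matrix $\Sigma$ and positive diagonal matrices $D_l$.

*Proof.* In case 1 the differential of $\Phi$ has a kernel, and the constant rank theorem applies wherever its rank is maximal.

In case 2 let $v$ be the vertex and $\omega=\Omega e_v$. Then
$$
(\Sigma+te_ve_v^T)^{-1}=\Omega-\frac{t}{1+t\Omega_{vv}}\,\omega\omega^T\in\mathcal V_G .
$$
For small $t$, add $te_ve_v^T$ to $\Sigma_1$ and subtract it from $\Sigma_2$.

In case 3 we have $C=\Sigma\odot XX^T$, where column $l$ of $X$ is the diagonal of $D_l$. Multiply $X$ on the right by a small rotation. ∎

Case 2 covers every decomposable graph, including chains and stars. A positive result therefore needs a bound on $L$, a condition on the graph, and heterogeneity of the partial correlations.

## 3 Identifiability

### 3.1 Notations

For $A\subseteq V$, let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$, and write $\partial v=\partial\{v\}$. Disjoint paths are vertex-disjoint, and a path may consist of one vertex. The submatrix of $M$ with rows $A$ and columns $B$ is $M_{A,B}$. We write $\|M\|_\infty$ for the largest absolute entry, $\|M\|$ for the operator norm and $M^+$ for the pseudoinverse. The *size* of a list of positive definite matrices is the total number of nonzero entries on or above their diagonals. A generic tuple in $\mathcal V_G^L$ has size $L\nu$.

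### 3.2 Graph conditions

**Definition.** A set $D\subseteq V$ is *$k$-linked* if, for every set $B$ of $k$ vertices, there are $|D|$ disjoint paths from $D$ to $B$.

**Assumption 1** (Linked neighbourhoods). The graph $G$ is 2-connected, and $\partial v$ is $k$-linked for every vertex $v$.

**Assumption 2** (Anchors). There is a set $Z\subseteq V$ of vertices at pairwise distance at least three such that, for every $z\in Z$:

1. $\partial\{z,u\}$ is $k$-linked for every neighbour $u$ of $z$;
2. the graph on $\partial z$ that joins the pairs not adjacent in $G$ has no bipartite component.

Part 2 holds whenever $z$ has degree at least three and lies in no triangle. Neither assumption involves the edge strengths. Section 4.1 verifies both with $k=O(1)$ and $|Z|\asymp p$ for several families.

### 3.3 Local identifiability

**Theorem 3.1.** Suppose that Assumptions 1 and 2 hold and that
$$
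2(k+1)L<|Z|. \tag{1}
$$
Then the differential of $\Phi$ on $\mathcal V_G^L$ is generically injective.

### 3.4 Main result

**Theorem 3.2.** Under the conditions of Theorem 3.1, a generic tuple $(\Omega_1,\dots,\Omega_L)$ has the following property. If $K_1,\dots,K_{L'}$ is any list of positive definite matrices of size at most $L\nu$ with
$$
\sum_{m=1}^{L'}K_m^{-1}=\sum_{l=1}^L\Omega_l^{-1},
$$
then $L'=L$ and the $K_m$ are a rearrangement of the $\Omega_l$.

Thus $C$ determines the number of populations, the shared graph and all edge strengths. No irrepresentability or weak-coupling condition is needed.

**Corollary 3.3.** Fix $G$ and a tuple for which the conclusions of Theorems 3.1 and 3.2 hold, with all edge entries nonzero and all eigenvalues in a known interval $[1/M,M]$. Let $\hat C_n-C=O_P(n^{-1/2})$. Consider the lists with eigenvalues in $[1/M,M]$ and
$$
\Big\|\sum_mK_m^{-1}-\hat C_n\Big\|\le n^{-1/4}.
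$$
Among those of least size, choose one that minimizes this distance. With probability tending to one it consists of $L$ matrices with graph $G$. After relabelling, its error is $O_P(n^{-1/2})$.

## 4 Applications

### 4.1 Random regular graphs, lattices and expanders

**Corollary 4.1.** For each family below there is a constant $c>0$, independent of $p$, such that the conclusions of Theorems 3.1 and 3.2 hold for all $1\le L\le cp$.

1. The uniformly random $d$-regular graph, for fixed $d\ge3$, with probability tending to one.
2. The periodic lattices $(\mathbb Z/N\mathbb Z)^D$, for fixed $D\ge2$.
3. Graphs with degrees in $[3,d]$, with $|\partial A|\ge\alpha|A|$ whenever $|A|\le p/2$, and with girth at least a constant $g_0(d,\alpha)$, for fixed $d$ and $\alpha>0$.

By Proposition 2.1, generic identification fails on every graph once $L>(p+1)/2$. The largest identifiable number of populations in these families therefore has order exactly $p$.

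### 4.2 Exact recovery on the square lattice

Theorem 3.2 does not provide an efficient algorithm. On the square lattice, the populations can be separated by linear algebra.

**Theorem 4.2.** Let $G$ be the known $N\times N$ periodic square lattice, with $L$ known and $N\ge8L+5$. For a generic tuple and each edge $uv$, one can compute from $C$ an $L\times L$ matrix whose eigenvalues are the squared partial correlations
$$
\frac{\Omega_{l,uv}^2}{\Omega_{l,uu}\Omega_{l,vv}},\qquad l=1,\dots,L. \tag{2}
$$
Moreover, $\Omega_1,\dots,\Omega_L$ can be computed exactly from $C$, up to order, with polynomially many arithmetic operations and eigendecompositions.

### 4.3 High-dimensional estimation on graphs of large girth

The next result allows an unknown graph and a noisy covariance matrix. Genericity is replaced by quantitative conditions.

**Assumption 3** (Weak, separated strengths and random scales). The graph $G$ is connected, with degrees in $[3,d]$ and girth $g$. We have $\Sigma_l=D_l(I-R_l)^{-1}D_l$, where:

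1. The matrices $R_l$ are fixed, symmetric and supported on the edges. On each edge $a\le|R_{l,ij}|\le b$, with a sign that does not depend on $l$. The number $q=db$ satisfies $q^2\le a/32$.
2. On each edge, the $L$ squared correlations $\Sigma_{l,ij}^2/(\Sigma_{l,ii}\Sigma_{l,jj})$ differ pairwise by at least $\gamma\in(0,1]$.
3. The $D_l$ are diagonal. Their diagonal entries are independent, lie in $[1,2]$ and have densities bounded by $\kappa$.

**Theorem 4.3.** Let Assumption 3 hold and put $m=2L+\lceil4\log p\rceil$. There are a constant $c_0=c_0(d,a,b,\kappa)$ and a polynomial-time algorithm with input $(\hat C,L,a)$ such that the following holds with probability at least $1-1/p$ over the $D_l$. For every symmetric $\hat C$ with
$$
\delta:=\frac{m^{c_0}}{\gamma}\left(\|\hat C-C\|_\infty+q^g\right)\le1,
$$
the algorithm returns $G$ and estimates that satisfy $\max_l\|\hat\Omega_l-\Omega_l\|_\infty\le\delta$ after one relabelling.

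#### 4.3.1 Sub-Gaussian distributions

Suppose we have $n\ge\log p$ independent centred observations with covariance $C/L$, whose coordinates have bounded sub-Gaussian norm. Examples are the equal-weight Gaussian mixture and the Gaussian superposition divided by $\sqrt L$. Let $\hat C$ be $L$ times the sample second moment matrix. Bernstein's inequality and a union bound give $\|\hat C-C\|_\infty=O(L\sqrt{\log p/n})$ with probability at least $1-1/p$. The bound of Theorem 4.3 becomes
$$
\max_l\|\hat\Omega_l-\Omega_l\|_\infty\le(L+\log p)^{O(1)}\,\gamma^{-1}\left(n^{-1/2}+q^g\right),
$$
whenever the right side is at most one. If the girth has order $\log p$ and $\gamma\ge L^{-O(1)}$, all populations can thus be estimated consistently with $n\ll p$, even when $L$ is a small power of $p$.

## 5 Conclusion

On the graph families of Corollary 4.1, pooling up to a constant multiple of $p$ generic populations destroys none of their parameters. On decomposable graphs, pooling two already does.

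Several questions remain. Theorem 3.2 gives no quantitative stability, and we have not determined the best constant in Corollary 4.1. Theorem 4.2 concerns the exact covariance matrix, and Theorem 4.3 has a bias that does not decrease with $n$. Neither algorithm reaches $L\asymp p$, and we do not know whether efficient recovery is possible there.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of theorems

For $\Omega\in\mathcal V_G$ with $\Sigma=\Omega^{-1}$, let $T=\{\Sigma U\Sigma:U\in\mathcal V_G\}$. This is the space of derivatives of $\Sigma$ along lines in $\mathcal V_G$. Write $T_l$ for this space at $\Omega_l$, so that $\mathcal T=\sum_lT_l$ is the image of the differential of $\Phi$.

For $x\in\mathbb R^V$, define
$$
(x*\Sigma)_{ij}=(x_i+x_j)\Sigma_{ij}.
$$
This is the derivative of $\Sigma$ under a rescaling of the variables, so $x*\Sigma\in T$. Its diagonal determines $x$. Constant vectors $x$ give the multiples of $\Sigma$.

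The following lemmas are proved in Section S.2. Lemmas S.2–S.4 are stated under the conditions of Theorem 3.1, for generic parameters.

**Lemma S.1** (Paths and ranks). If $|D|$ disjoint paths join $D$ to $B$, then $\Sigma_{B,D}$ generically has rank $|D|$. In particular, on a connected graph $\Sigma$ generically has no zero entry.

**Lemma S.2** (Rigidity of one population). Let $B\subseteq A\subseteq Z$ with $|B|=k+1$, and let $J=V\setminus A$. If $W\in T$ vanishes on $B\times J$, then $W=x*\Sigma$ for a vector $x$ that is constant on $J$.

**Lemma S.3** (Separation of populations). Let $I\subseteq A\subseteq Z$ with $|I|=(k+1)L$ and $|Z\setminus A|\ge2L$, and let $J=V\setminus A$. If $W_l\in T_l$ and $\sum_lW_l$ vanishes on $I\times J$, then each $W_l$ vanishes on $I\times J$.

**Lemma S.4** (Single rows). Let $z\in Z$ and $W_l\in T_l$. If $\sum_lW_l$ vanishes outside row and column $z$, then each $W_l$ is a multiple of $e_z*\Sigma_l$.

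**Lemma S.5** (Disjoint bases). Let $X_1,\dots,X_L$ be disjoint subsets of $F\subseteq V$ such that each $\Sigma_{X_l,S}$ generically has rank $|S|$. Then the $L|S|$ vectors $(\Sigma_l)_{F,s}$, for $s\in S$ and $l\le L$, are generically independent.

#### Proof of Theorem 3.1

Suppose that $\sum_lW_l=0$ with $W_l\in T_l$. Apply Lemma S.4 to two different anchors $z$ and $z'$. Each $W_l$ is a multiple of both $e_z*\Sigma_l$ and $e_{z'}*\Sigma_l$, so it is zero. Hence $\mathcal T=\bigoplus_lT_l$ has dimension $L\nu$. ∎

#### Proof of Theorem 3.2

Assumption 1 gives $k\ge d$. Hence (1) implies $L<p/(2d+2)$, and so
$$
L<\nu-1,\qquad L\nu<p(p+1)/2. \tag{3}
$$

*Step 1: a competitor has the same tangent space.* Only finitely many lists of graphs $H_1,\dots,H_{L'}$ satisfy $\sum_m\dim\mathcal V_{H_m}\le L\nu$. Fix one. Let $\mathcal B$ be the set of tuples $\Omega$ for which $\Phi(\Omega)=\sum_mK_m^{-1}$ with positive definite $K_m\in\mathcal V_{H_m}$ that are not a rearrangement of $\Omega$.

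We use three standard facts (Bochnak et al., 1998). Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets over an open base has a selection that is smooth on some nonempty open subset.

It therefore suffices to show that $\mathcal B$ has empty interior. Suppose not. Then a smooth choice $\Omega\mapsto K(\Omega)$ of competitors exists on a nonempty open set, which we shrink so that it contains only generic tuples.

Put $Y_m=K_m^{-1}$ and differentiate $\sum_mY_m=\Phi(\Omega)$. By Theorem 3.1 the differential of $K$ is injective. Its target has dimension at most $L\nu$, so it is bijective. Consequently $Y_m\mathcal V_{H_m}Y_m\subseteq\mathcal T$ for every $m$. In particular,
$$
Y_m\in\mathcal T,\qquad e_z*Y_m\in\mathcal T\quad(z\in Z). \tag{4}
$$

*Step 2: each $Y_m$ is a linear combination of the $\Sigma_l$.* Write $Y=Y_m=\sum_lW_l$ with $W_l\in T_l$. The matrix $e_z*Y$ is supported on row and column $z$. By (4) and Lemma S.4, there are numbers $y_{l,z}$ with
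$$
Y_{zj}=\sum_ly_{l,z}\Sigma_{l,zj}\qquad(z\in Z,\ j\in V).
$$
Choose disjoint sets $I,I'\subset Z$ of size $(k+1)L$. The matrices
$$
W_l-\Big(\sum_{z\in I}y_{l,z}e_z\Big)*\Sigma_l\in T_l
$$
sum to zero on $I\times(V\setminus I)$. Lemmas S.3 and S.2, with $A=I$, show that $W_l=x_l*\Sigma_l$ with $x_l$ constant outside $I$. The same argument shows that $x_l$ is constant outside $I'$. The two complements overlap and cover $V$, so $x_l$ is constant. Thus
$$
Y_m=\sum_lc_{ml}\Sigma_l .
$$
The $\Sigma_l$ are independent by Theorem 3.1. Hence the $c_{ml}$ are smooth functions of $\Omega$, and $\sum_mc_{ml}=1$ for each $l$.

*Step 3: no population is split.* At a given tuple, let $n_m$ be the number of indices $l$ with $c_{ml}\ne0$. Modulo the span of the $\Sigma_l$, the differential of $Y_m$ sends variations $W_l\in T_l$ of the $\Sigma_l$ to $\sum_lc_{ml}W_l$. Its rank is therefore at least $n_m(\nu-1)$. Its rank is also at most $\dim\mathcal V_{H_m}$. Summing over $m$ and using (3),
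$$
(\nu-1)\sum_mn_m\le L\nu<(\nu-1)(L+1).
$$
So at most $L$ coefficients are nonzero. Each $l$ then has exactly one nonzero coefficient, which equals one. It follows that $Y_m=\sum_{l\in P_m}\Sigma_l$ for a partition of $\{1,\dots,L\}$ into nonempty sets $P_m$.

*Step 4: no populations are merged.* The inverse of a sum of two or more of the $\Sigma_l$ generically has no zero entry. To see this, take all summands but one to be multiples of the identity that add up to the identity. Then
$$
(\Omega^{-1}+\mathrm{Id})^{-1}=\mathrm{Id}-(\Omega+\mathrm{Id})^{-1},
$$
and Lemma S.1 applies to the off-diagonal entries. If some $|P_m|\ge2$, the graph $H_m$ would be complete, contradicting (3). Hence $K$ is a rearrangement of $\Omega$, contrary to its choice. ∎

#### Proof of Corollary 3.3

With probability tending to one the true list is feasible, so the estimate has size at most $L\nu$. Lists of that size with the given eigenvalue bounds form a compact set. By Theorem 3.2, its only elements that map to $C$ are rearrangements of the truth. The estimate therefore converges in probability to the truth, up to order.

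Every list close enough to the truth has all edges of $G$ in each member. The size bound then forces each graph to equal $G$. On this event the truth is itself a feasible list of least size, so $\|\Phi(\hat\Omega)-C\|\le2\|\hat C_n-C\|$. The rate follows from the injectivity of the differential. ∎

#### Proof of Corollary 4.1

We may assume that $p$ is large. In each family there is a constant $s$ such that
$$
|\partial A|\ge2d\quad\text{whenever } s<|A|\le p/2. \tag{5}
$$
This is immediate in family 3. Random regular graphs have edge expansion bounded away from zero with probability tending to one (Bollobás, 1988). In family 2, sets with $|A|\le p/2$ have edge boundary at least a constant multiple of $|A|^{1-1/D}$ (Bollobás and Leader, 1991).

Delete a set $X$ of fewer than $2d$ vertices. By (5), no union of the remaining components has size in $(s,p/2]$. Hence one component has more than $p/2$ vertices, and the others have at most $s$ in total.

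Put $k=s+2d$. Suppose that a set $Q$ with $|Q|\le2d$ has disjoint *escape paths* of $s+1$ vertices, one starting at each of its elements. If $|X|<|Q|$, one of these paths avoids $X$ and so lies in the large component. Every set of $k$ vertices also meets that component. By Menger's theorem, $Q$ is $k$-linked.

In a lattice, straight rays are escape paths for every $\partial z$ and every $\partial\{z,u\}$ with $u$ adjacent to $z$. In the other two families, suppose that the ball of radius $s+2$ about $z$ induces a tree. Then paths leading away from $z$ serve as escape paths. This covers every vertex in family 3 when $g_0$ is large. Families 2 and 3 are also 2-connected, since after deleting $z$ all its neighbours lie in the large component.

A random $d$-regular graph is $d$-connected with probability tending to one, and has a bounded expected number of cycles of each fixed length (Wormald, 1999). The first fact gives Assumption 1 by Menger's theorem. The second gives tree-like balls at all but $o(p)$ vertices.

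In every case Assumption 1 holds, and at least $p/2$ vertices satisfy both parts of Assumption 2. A greedy choice among them gives $|Z|\ge p/(2d^2+2)$. So (1) holds for $L\le cp$. ∎

#### Proof of Theorem 4.2

Put $r=2L$ and fix a vertex $v$. Let $F$ consist of the vertices whose vertical distance from $v$ exceeds $r+2$. For $u$ within distance two of $v$, define
$$
\sigma_{l,u}=(\Sigma_l)_{F,u},\qquad \mathcal R_u=\operatorname{span}\{\sigma_{l,u}:l\le L\}.
$$
Let $Q^\pm$ be the $\ell_1$-balls of radius $r$ centred at $u\pm(r,0)$. Their boundary spheres $S^\pm$ have $4r$ vertices each and meet only at $u$. We first prove that
$$
\mathcal R_u=\operatorname{col}(C_{F,Q^+})\cap\operatorname{col}(C_{F,Q^-}). \tag{6}
$$

*Independence outside the balls.* The set $S^+\cup S^-$ has at most two vertices in each lattice column. Send the upper or only one upward, and the lower one downward. Since $N\ge6L+5$, these rays can be continued disjointly for $L$ vertices inside $F$. Let $X_l$ contain the $l$th vertex in $F$ on each ray. By Lemmas S.1 and S.5, the vectors $(\Sigma_l)_{F,s}$ with $s\in S^+\cup S^-$ are generically independent. The same argument applies with $\partial u$ in place of $S^+\cup S^-$.

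*Independence inside a ball.* Let $(Q,S)$ be either ball with its sphere. Let $\rho(X)$ be the generic rank of $\Sigma_{X,S}$ for $X\subseteq Q$. This is the rank function of a matroid of rank $4r$. By Edmonds (1965), it has $L$ disjoint bases if
$$
|Q\setminus X|\ge L\,(4r-\rho(X))\quad\text{for all }X\subseteq Q. \tag{7}
$$
Take a smallest set that separates $X$ from $S$ within $Q$, and let $t\le4r$ be its size. Menger's theorem and Lemma S.1 give $\rho(X)\ge t$.

Every finite nonempty $A\subset\mathbb Z^2$ satisfies $|\partial A|\ge2+\sqrt{8|A|-4}$ (Wang and Wang, 1977; see Sieben, 2008, for this formula). So the separator cuts off at most $((t-2)^2+4)/8$ vertices from $S$, and $|X|\le((t+2)^2+4)/8$. Since $|Q|=((4r+2)^2+4)/8$,
$$
|Q\setminus X|\ge(4r-t)(4r+t+4)/8\ge L(4r-t).
$$
This proves (7). By Lemma S.5, the rows of the matrices $(\Sigma_l)_{S,Q}$ are jointly independent.

The Markov property gives
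$$
C_{F,Q}=\sum_l(\Sigma_l)_{F,S}\,\big((\Sigma_l)_{S,S}\big)^{-1}(\Sigma_l)_{S,Q}.
$$
Hence the column space of $C_{F,Q}$ is the span of all $(\Sigma_l)_{F,s}$ with $s\in S$. Independence outside the balls now yields (6).

*Recovery.* The identity $(\Sigma_l\Omega_l)_{F,v}=0$ reads
$$
\sigma_{l,v}=\sum_{u\in\partial v}\beta_{l,vu}\,\sigma_{l,u},\qquad\beta_{l,vu}=-\Omega_{l,vu}/\Omega_{l,vv}.
$$
So $\mathcal R_v\subseteq\bigoplus_{u\in\partial v}\mathcal R_u$. Let $\varphi_{vu}:\mathcal R_v\to\mathcal R_u$ take the $u$-component, and define $\varphi_{uv}$ likewise with the same $F$. Both maps are computable from $C$ by (6). We have
$$
\varphi_{uv}\varphi_{vu}\,\sigma_{l,v}=\beta_{l,uv}\beta_{l,vu}\,\sigma_{l,v},
$$
so the eigenvalues of $\varphi_{uv}\varphi_{vu}$ are the numbers (2).

These numbers are generically distinct. We thus obtain the lines spanned by the $\sigma_{l,v}$, and their images under $\varphi_{vu}$. Decomposing $C_{F,v}$ and $C_{F,u}$ along these lines gives the vectors $\sigma_{l,v}$ and $\sigma_{l,u}$, and then $\beta_{l,vu}$. Labels at adjacent vertices are matched through the eigenvalues of their common edge.

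Finally, $\Omega_{l,vv}/\Omega_{l,uu}=\beta_{l,uv}/\beta_{l,vu}$, so $\Omega_l$ is known up to a scalar. Comparing its inverse with $\sigma_{l,v}$ fixes the scalar. ∎

#### Proof of Theorem 4.3

Constants in $m^{O(1)}$ depend only on $(d,a,b,\kappa)$. Put $\eta=\|\hat C-C\|_\infty+q^g$. Taking $c_0$ large makes $\eta/\gamma$ smaller than any required power of $1/m$. Step 3 adapts the eigenvalue method of Chang (1996) for latent trees to second moments.

*Step 1: the graph.* Since $a\le q$, we have $q<1/2$. The Neumann series shows that each off-diagonal entry of $(I-R_l)^{-1}$ is within $q^2/(1-q)\le a/16$ of the corresponding entry of $R_l$. The signs agree across populations, so $|C_{ij}|\ge15La/16$ on edges. On non-edges $|C_{ij}|\le La/4$. Thresholding $\hat C$ at $La/2$ recovers $G$.

*Step 2: reduction to trees.* Let $h$ be the least integer with $2^{h-1}\ge m$. For large $c_0$, the condition $\delta\le1$ forces $g\ge2h+10$. For each vertex $v$ and neighbour $w$, choose a set $A(v,w)$ of $m$ vertices at distance $h$ from $v$, reached through $w$.

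Fix $v$. The ball of radius $\lfloor g/2\rfloor-1$ about $v$ induces a tree. Let $\tilde\Sigma_l$ be the inverse of the restriction of $\Omega_l$ to this ball, and put $\tilde C=\sum_l\tilde\Sigma_l$. A walk that leaves the ball and has both ends within distance $h+1$ of $v$ has length at least $g-2h-3$. For such ends $i,j$, the Neumann series gives
$$
|\Sigma_{l,ij}-\tilde\Sigma_{l,ij}|\le8q^{g-2h-3},\qquad|\hat C_{ij}-\tilde C_{ij}|\le m^{O(1)}\eta. \tag{8}
$$

*Step 3: exact formulas on the tree.* Let $u,w,w'$ be distinct neighbours of $v$. Put $A_1=A(v,w)$ and $A_2=A(v,w')$. Let $A_3,A_4$ be the sets $A(u,\cdot)$ for two neighbours of $u$ other than $v$.

For $i=1,2$, let $P_i$ be the $m\times L$ matrix with columns $(\tilde\Sigma_l)_{A_i,v}/\tilde\Sigma_{l,vv}$. Define $P_3,P_4$ in the same way with $u$ in place of $v$. Write $\Lambda_{xy}=\operatorname{diag}(\tilde\Sigma_{l,xy})_{l\le L}$ and $B_{ij}=\tilde C_{A_i,A_j}$. The Markov property on the tree gives
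$$
B_{12}=P_1\Lambda_{vv}P_2^T,\quad B_{34}=P_3\Lambda_{uu}P_4^T,\quad B_{14}=P_1\Lambda_{uv}P_4^T,\quad B_{32}=P_3\Lambda_{uv}P_2^T .
$$
If all $P_i$ have rank $L$, then
$$
H:=B_{14}B_{34}^+B_{32}B_{12}^+=P_1\,\Lambda_{uv}^2\Lambda_{uu}^{-1}\Lambda_{vv}^{-1}\,P_1^+ . \tag{9}
$$
The nonzero eigenvalues of $H$ are the squared correlations of $u$ and $v$ under the $\tilde\Sigma_l$. The corresponding spectral projectors are $\Pi_l=P_1e_le_l^TP_1^+$, and they depend only on $(v,w)$. Direct multiplication gives
$$
\tilde\Sigma_{l,vj}=\tilde C_{v,A_2}\,B_{12}^+\,\Pi_l\,\tilde C_{A_1,j},\qquad j\in\{u,v\}. \tag{10}
$$

*Step 4: conditioning.* We bound the distance of each column from the span of the others, as in Bhaskara et al. (2014). On a tree, the entry $(j,l)$ of $P_1$ is $D_{l,jj}/D_{l,vv}$ times a product of $h$ factors. Each factor is an edge entry of $R_l$ times a diagonal entry of the inverse of a principal submatrix of $I-R_l$. Such a diagonal entry is at least one.

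Condition on all scales except the $D_{l,jj}$ with $j\in A_1$. The entries of column $l$ are then independent, with densities at most $\kappa'=2\kappa a^{-h}$.

Choose an $(m-L)$-dimensional subspace orthogonal to the other columns. By selecting a minor of largest absolute value, we find a basis of it that contains an identity submatrix and has entries in $[-1,1]$. If column $l$ is within distance $t$ of the span of the others, its inner product with each basis vector is at most $t\sqrt m$ in absolute value. Conditioning also on the coordinates outside the identity submatrix bounds the probability of this event by $(2\kappa't\sqrt m)^{m-L}$.

Take $t=1/(2e\kappa'\sqrt m)$. The same bound holds for every $P_i$, and at most $p^3$ such matrices occur. The total failure probability is at most $Lp^3e^{-(m-L)}\le1/p$. Outside this event, every $P_i$ has least singular value at least $t/\sqrt L=m^{-O(1)}$. Its entries are bounded by a constant.

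*Step 5: perturbation.* The algorithm evaluates (9) and (10) with $\hat C$ in place of $\tilde C$. Each block is truncated to rank $L$ before its pseudoinverse is taken. If a rank-$L$ matrix with least nonzero singular value $\sigma$ is perturbed by $\varepsilon\le\sigma/4$, this truncated pseudoinverse changes by $O(\varepsilon/\sigma^2)$ (Stewart and Sun, 1990). Hence $\|\hat H-H\|\le m^{O(1)}\eta$.

The matrix $H$ has an eigenbasis with condition number $m^{O(1)}$. By (8) and Step 1, its nonzero eigenvalues are at least $\gamma/2$ apart and at least a positive constant away from zero. On circles of radius a small multiple of $\gamma$ about them, the resolvent has norm at most $m^{O(1)}/\gamma$. The Bauer–Fike theorem and the resolvent identity show that the $L$ leading eigenvalues of $\hat H$, and their projectors, have error at most $m^{O(1)}\eta/\gamma$. By (8) and (10), so do the estimates of $\Sigma_{l,vv}$ and $\Sigma_{l,uv}$.

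*Step 6: labels and precision matrices.* All computations for one edge are matched by sorting the eigenvalues. For two edges $vu$ and $vu'$, use a common third neighbour $w$ and match nearest projectors. This is correct because $\|\Pi_l-\Pi_{l'}\|\ge1$ for $l\ne l'$. As $G$ is connected, we obtain one global labelling.

The tree formula and the identity $(\Omega_l\Sigma_l)_{vv}=1$ give
$$
\Omega_{l,uv}=\frac{-\tilde\Sigma_{l,uv}}{\tilde\Sigma_{l,uu}\tilde\Sigma_{l,vv}-\tilde\Sigma_{l,uv}^2},\qquad
\Omega_{l,vv}=\frac{1-\sum_{u\in\partial v}\Omega_{l,uv}\Sigma_{l,uv}}{\Sigma_{l,vv}}.
$$
The denominators are bounded away from zero. Substituting the estimates and using (8) gives an error of at most $m^{O(1)}\eta/\gamma\le\delta$. ∎

### S.2 Proof of relevant lemmas

#### Proof of Lemma S.1

This is the easy direction of the rank theorem of Sullivant et al. (2010). Let $M$ be the adjacency matrix of the given paths, and take $\Omega=\mathrm{Id}-M/3$. Then $\Sigma$ is block diagonal, with a positive block for each path. The minor indexed by the two sets of endpoints is nonzero. This minor is a rational function on $\mathcal V_G$, so it is generically nonzero. ∎

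#### Proof of Lemma S.2

Write $W=\dot\Sigma$, where dots denote derivatives at $\Omega$ along a line in $\mathcal V_G$. No two vertices of $A$ are adjacent, so $\Omega_{A,A}$ is diagonal. Put $w_z=\Omega_{J,z}/\sqrt{\Omega_{zz}}$. Along the line,
$$
K:=(\Sigma_{J,J})^{-1}=\Omega_{J,J}-\sum_{z\in A}w_zw_z^T,\qquad
\Sigma_{A,J}K=-\Omega_{A,A}^{-1}\Omega_{A,J}. \tag{11}
$$

Fix $j\in J$. It has at most one neighbour in $A$. Put $N_j=\partial\{j,z\}$ if $z$ is such a neighbour, and $N_j=\partial j$ if there is none. The columns $K_j$ and $\dot K_j$ are supported on $\{j\}\cup N_j$.

Choose $B'\subset B$ consisting of $k$ vertices not adjacent to $j$. By (11), $\Sigma_{B',J}K_j=0$ along the line. Since $\dot\Sigma_{B',J}=0$, we also have $\Sigma_{B',J}\dot K_j=0$. The vector $\dot K_j-(\dot K_{jj}/K_{jj})K_j$ is therefore supported on $N_j$ and annihilated by $\Sigma_{B',J}$. The set $N_j$ is $k$-linked, so this vector is zero by Lemma S.1.

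Thus $\dot K_j=t_jK_j$ for scalars $t_j$. Symmetry gives $t_i=t_j$ whenever $K_{ij}\ne0$. The graph of $K$ is connected, because $K^{-1}$ has no zero entry. Hence $\dot K=tK$ for one scalar $t$.

Subtract a multiple of $\Sigma$ from $W$ so that $\dot K=0$. Rescaling a variable $z\in A$ leaves $K$ unchanged. We may therefore also subtract multiples of $e_z*\Sigma$ so that $\dot\Omega_{zz}=0$ for all $z\in A$. It remains to show that the resulting direction is zero.

For distinct non-adjacent $i,j\in\partial z$, equation (11) gives $K_{ij}=-w_{z,i}w_{z,j}$. Hence
$$
\dot w_{z,i}/w_{z,i}+\dot w_{z,j}/w_{z,j}=0 .
$$
Every component of the graph of such pairs contains an odd cycle, by Assumption 2. This forces $\dot w_z=0$, and so $\dot\Omega_{J,z}=0$. Finally (11) gives $\dot\Omega_{J,J}=0$. ∎

#### Proof of Lemma S.3

Replacing $\Sigma_l$ by $D\Sigma_lD$, with $D$ positive diagonal, preserves the model and replaces $T_l$ by $DT_lD$. Each subspace below is the image of a matrix that depends rationally on the tuple. We work at tuples where each subspace has its generic dimension, a property preserved by rescaling. If a sum is direct at one such tuple, then a suitable minor is nonzero, and the sum is generically direct.

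Partition $I$ into sets $B_1,\dots,B_L$ of size $k+1$. Choose disjoint pairs $F_1,\dots,F_L\subset Z\setminus A$, with union $F$. We use the following objects in $\mathbb R^{I\times J}$.

- $U_l$ is the restriction of $T_l$ to $I\times J$.
- $U_l^0$ is obtained from $U_l$ by setting the rows outside $B_l$ to zero.
- $r_{l,i}$, for $i\in I$, has row $i$ equal to $(\Sigma_l)_{i,J}$ and all other rows zero. It is the restriction of $e_i*\Sigma_l$, so it lies in $U_l$.

We must show that $\sum_lU_l$ is direct. By Lemma S.2, the kernel of the map $U_l\to U_l^0$ is spanned by the $r_{l,i}$ with $i\in I\setminus B_l$.

*Step 1: cross-ratios differ between populations.* Let $\{i,i'\}$ and $\{j,j'\}$ be disjoint pairs of vertices. By 2-connectivity, two disjoint paths join them, say $i$ to $j$ and $i'$ to $j'$. The ratio
$$
\Sigma_{ij'}\Sigma_{i'j}/(\Sigma_{ij}\Sigma_{i'j'})
$$
vanishes at the matrix constructed in Lemma S.1, but it is generically nonzero. It is therefore not constant, and it generically takes different values in different populations.

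*Step 2: one block of rows.* Fix $l$. We claim that, generically, the vectors
$$
r_{m,i}\qquad(m\ne l,\ i\in B_l)
$$
are independent modulo $U_l^0$.

First replace $r_{m,i}$ by its truncation $r'_{m,i}$ to the columns $F_m$. Suppose that $W\in T_l$ agrees on $B_l\times J$ with $\sum_{m,i}a_{m,i}r'_{m,i}$. Then $W$ vanishes on $B_l\times(J\setminus F)$. Lemma S.2, applied with $A\cup F$, gives $W=x*\Sigma_l$ with $x$ equal to a constant $c$ on $J\setminus F$. The vanishing entries force $x=-c$ on $B_l$. Hence
$$
(x_j-c)\,\Sigma_{l,ij}=a_{m,i}\,\Sigma_{m,ij}\qquad(i\in B_l,\ j\in F_m).
$$
No covariance entry is zero. So if one $a_{m,i}$ were nonzero, all the multipliers in these equations would be nonzero for that $m$. Then $\Sigma_l$ and $\Sigma_m$ would have equal cross-ratios on $B_l\times F_m$, contrary to Step 1. This proves the claim for the truncations.

Now, for each $m\ne l$, rescale population $m$ by $t$ outside $I\cup F_m$. As $t\to0$, the vector $r_{m,i}$ tends to $r'_{m,i}$, while $U_l^0$ is unchanged. The claim holds for small $t>0$, and hence generically.

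*Step 3: all blocks.* Start from a tuple at which the claim holds for every $l$. Choose a basis of $U_l$ consisting of the $r_{l,i}$ with $i\in I\setminus B_l$, together with lifts of a basis of $U_l^0$.

Rescale population $l$ by $t$ on $I\setminus B_l$. This multiplies the rows of $U_l$ outside $B_l$ by $t$. The rescaled space has a basis consisting of the same $r_{l,i}$ and the rescaled lifts. As $t\to0$, the lifts tend to the chosen basis of $U_l^0$.

Each limiting vector is supported on one block $B_l\times J$. The vectors supported on that block are a basis of $U_l^0$ and the $r_{m,i}$ with $m\ne l$ and $i\in B_l$. They are independent by Step 2. So $\sum_lU_l$ is direct for small $t>0$, and hence generically. ∎

#### Proof of Lemma S.4

By (1), we can choose disjoint sets $I,I'\subset Z\setminus\{z\}$ of size $(k+1)L$. Apply Lemma S.3 with $A=I\cup\{z\}$. Each $W_l$ vanishes on $I\times(V\setminus A)$. By Lemma S.2, $W_l=x*\Sigma_l$, where $x=c$ outside $I\cup\{z\}$ and $x=-c$ on $I$.

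Using $I'$ instead shows that the same $x$ equals a constant $c'$ outside $I'\cup\{z\}$. A vertex outside $Z$ gives $c'=c$, and a vertex of $I$ gives $c'=-c$. Hence $c=0$, and $x$ is supported on $z$. ∎

#### Proof of Lemma S.5

Start from a generic tuple and rescale population $l$ by $t$ outside $X_l$. Up to nonzero multiples of its columns, $(\Sigma_l)_{F,S}$ tends as $t\to0$ to a matrix of rank $|S|$ supported on the rows $X_l$. These supports are disjoint. All the columns are therefore independent for small $t>0$, and hence generically. ∎
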